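\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}
\newcommand{\qedbox}{\hfill$\square$}

\begin{document}

\title{Minimax Limits of Residual Checks for\\ Discrete Choice Dynamic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic discrete choice models are often checked by transforming the data into residuals that are iid under the model, usually with the help of added noise. This paper finds the best detection rate of such checks, optimizing over both the residual and the test. The residual must have a fixed null distribution given the information set. It may use the model probabilities, all current and past covariates, and the last $m$ responses. The test sees the residual series and $k$ linear combinations of the $d$ covariates. We assume a given null model with probabilities bounded away from zero and geometrically fading memory, and bounded exogenous covariates with conditional densities bounded above and below. Stationarity is not required. Alternatives have known H\"older smoothness $s$, involve a fixed number $r\le m$ of lagged responses, and are separated from the null in $L^1$. We prove upper and lower bounds that match up to constants for all such $k$ and $m$. For $m\le\sqrt T$ the rate is $T^{-2s/(4s+2d-k)}$. Thus every covariate hidden from the test counts twice, and testing with residuals alone is as hard as nonparametric estimation. If $k<d$, the classical testing rate is attainable exactly when $m$ is of order $T$ and $s\ge d/4$. The optimal residuals are reflected probability integral transforms. The short memory lower bound also holds for transforms of continuous data, where no noise is added.
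\end{abstract}

\section{Introduction}

A dynamic discrete choice model assigns probabilities $q_t(j|\Omega_t)$ to the values $j=0,\ldots,J$ of a response $Y_t$, given an information set $\Omega_t$ of covariates and earlier responses. In the binary models used to forecast recessions (Kauppi and Saikkonen, 2008), for example, $q_t(1|\Omega_t)=\Phi(\pi_t)$ with
\begin{equation}\label{eq:index}
\pi_t=\alpha_0+\alpha(L)\pi_t+\delta(L)Y_t+X_t'\beta .
\end{equation}
Such models have no observable error term. Kheifets and Velasco (2013) construct one by adding continuous noise to $Y_t$ and applying the conditional probability integral transform (PIT). Under the model the resulting series is iid uniform, whatever the dynamics of the covariates. It can then be tested as in the continuous case (Diebold, Gunther and Tay, 1998; Bai, 2003). Simulated residuals (Gouri\'eroux, Monfort, Renault and Trognon, 1987), quantile residuals (Dunn and Smyth, 1996) and surrogate residuals (Liu and Zhang, 2018) follow the same principle, which goes back to Cox and Snell (1968).

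Kheifets and Velasco (2013) prove that the distribution of the noise is irrelevant. They find low power against some alternatives in simulations, ask how much of this the noise explains, and propose looking for other transformations. Kheifets and Velasco (2017) integrate the noise out. This improves power, but the new transform is no longer iid with a known distribution. It is also known that uniform PITs need not imply a correct model (Gneiting, Balabdaoui and Raftery, 2007; Resin, Yang and Gneiting, 2026). These results concern particular transformations. They leave open whether a better one could keep the iid property at no cost in power.

We answer this question in terms of minimax rates. We allow any residual, randomized or not and of any dimension, whose null distribution given $\Omega_t$ does not depend on $\Omega_t$. We allow any test based on the whole residual series together with $k$ linear combinations of the $d$ covariates. The case $k=0$ contains all tests of uniformity and independence of PITs, and $k=1$ contains plots of residuals against the index. The memory $m$ is the number of past responses the residual may use apart from the model probabilities.

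Suppose that the null probabilities are given, are bounded away from zero and forget the past geometrically. Suppose also that the covariates are exogenous, with conditional densities bounded above and below on a cube. We show that the smallest $L^1$ distance at which all $s$-smooth alternatives of a fixed lag order $r\le m$ can be detected is of order
\begin{equation}\label{eq:rate}
\rho_T(k,m)=\min\{\rho^{(1)},\rho^{(2)}\},
\end{equation}
where
\[
\rho^{(1)}=T^{-\frac{2s}{4s+2d-k}},\qquad
\rho^{(2)}=\max\Big\{(mT)^{-\frac{s}{4s+d}},\ (m^2T)^{-\frac{s}{4s+2d}}\Big\},
\]
and $\rho^{(2)}=\infty$ if $m=0$. For $k=d$ this is the classical rate $T^{-2s/(4s+d)}$ of Ingster (1993); see Horowitz and Spokoiny (2001) and Guerre and Lavergne (2002) for regression models. For $k=0$ and $m\le\sqrt T$ it is the estimation rate $T^{-s/(2s+d)}$ of Stone (1982).

The closest methods come from testing under privacy and communication constraints. Acharya, Canonne and Tyagi (2020) and Acharya, Canonne, Liu, Sun and Tyagi (2022) prove lower bounds for iid observations sent one at a time through restricted channels. We borrow their combination of random perturbations, chi-square bounds and the chain rule. Szab\'o, Vuursteen and van Zanten (2023) study Gaussian data divided among machines. For $k=0$, the first two expressions in (\ref{eq:rate}) correspond to their rates for $T/m$ machines that send one bit each. Our first test adapts the random hashing of Acharya, Canonne, Freitag and Tyagi (2019), and our second resembles the two-stage private test of Berrett and Butucea (2020).

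Those lower bounds do not cover the present problem. A residual is not limited to a number of bits, and the observations are dependent. Moreover, a residual reads overlapping windows of raw data that the test never sees, whereas an interactive channel reads only its own observation and earlier messages. We handle this by conditioning on the whole unobserved past and then revealing it in a different order.

Our contributions, under the assumptions above, are as follows: 1) a lower bound for all residuals and all tests; 2) iid uniform residuals that attain it, also with estimated parameters in models of finite order; 3) a separation of the loss specific to the usual randomized PIT from the loss common to all residuals; and 4) for static models with iid covariates, a sharp bound on total local efficiency that holds for any memory.

Section 2 defines the residuals and tests. Section 3 states the main theorem, Section 4 examines the role of the noise, and Section 5 concludes. Proofs are in the Appendix.

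\section{Residuals and test statistics}

We observe $(Y_t,X_t)$, $t=1,\ldots,T$, with $Y_t\in\mathcal J=\{0,\ldots,J\}$, $J\ge1$, and $X_t\in[0,1]^d$. Put $Y_t=0$ for $t\le0$ and $\Omega_t=(X_1,\ldots,X_t;Y_1,\ldots,Y_{t-1})$. For given functions $q_t$, the null hypothesis is
\[
H_0:\quad P(Y_t=j\,|\,\Omega_t)=q_t(j|\Omega_t)\quad\text{for all } j \text{ and } t.
\]
Two values $\omega,\omega'$ of $\Omega_t$ \emph{agree to depth $i$} if they have the same covariates and the same last $i$ responses.

A \emph{residual scheme} starts from a random seed $\zeta$, independent of the data. For each $t$ and each value of the seed it specifies, measurably, a $k\times d$ matrix $A_t$, a distribution $\nu_t$ on a standard Borel space, and a Markov kernel $K_t$ such that
\begin{equation}\label{eq:pivot}
\sum_{y\in\mathcal J}q_t(y|\omega)K_t(\cdot\,|y,\omega)=\nu_t\qquad\text{for every }\omega .
\end{equation}
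Given the data and the seed, the residuals $V_t$ are drawn independently from $K_t(\cdot\,|Y_t,\Omega_t)$. Under $H_0$ and given the seed, they are independent with distributions $\nu_t$. The scheme has \emph{memory} $m$ if
\begin{equation}\label{eq:memory}
\|K_t(\cdot\,|y,\omega)-K_t(\cdot\,|y,\omega')\|_{TV}\le T\max_j|q_t(j|\omega)-q_t(j|\omega')|
\end{equation}
whenever $\omega$ and $\omega'$ agree to depth $m$. Older responses may therefore enter only through the model probabilities. The Lipschitz bound prevents the residual from reading them off the remote digits of $q_t$. For $m=T$ the condition is empty.

Write $Z_t=A_tX_t$. Let $\mathcal T(k,m)$ be the class of all tests that are functions of $\zeta$ and $(V_t,Z_t)_{t\le T}$, for some scheme with memory $m$.

The randomized PIT $U_t$ is drawn uniformly between $\sum_{j<Y_t}q_t(j|\Omega_t)$ and $\sum_{j\le Y_t}q_t(j|\Omega_t)$. If the probabilities are bounded away from zero and $T$ is large, it has memory $0$. Every test based on $U_1,\ldots,U_T$ is then in $\mathcal T(0,0)$. In model (\ref{eq:index}), the series $(U_t,X_t'\beta)$ determines $(Y_t,\pi_t)$ recursively. Hence $\mathcal T(1,0)$ contains all tests based on responses and model probabilities, including those that use standardized residuals or the nonrandomized PIT. Finally, $(U_t,X_t)_{t\le T}$ determines the data, so $\mathcal T(d,0)$ contains every test.

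We now describe the optimal residuals. Fix a category $j$ and let $U_t^j$ be the randomized PIT of the binary variable $Y_t^j=1\{Y_t=j\}$. Given a function $\sigma_t\in[-1,1]$ of $\zeta$ and $\Omega_t$, define the \emph{reflected PIT}
\[
V_t=\begin{cases}U_t^j&\text{with probability }(1+\sigma_t)/2,\\ 1-U_t^j&\text{otherwise,}\end{cases}
\qquad R_t=2V_t-1 .
\]
Under $H_0$ the $V_t$ are iid uniform for any choice of the $\sigma_t$. Under any hypothesis,
\begin{equation}\label{eq:mean}
E(R_t\,|\,Y_t,\Omega_t,\zeta)=\sigma_t\{Y_t^j-q_t(j|\Omega_t)\}.
\end{equation}

Fix $r\ge0$ and call $S_t=(Y_{t-1},\ldots,Y_{t-r},X_t)\in\mathcal S=\mathcal J^r\times[0,1]^d$ the \emph{state}. The tests use tuning constants $L,B_0\in\mathbb N$, $\lambda_0\ge2$ and $C_1>0$. Let $1/h$ be the least multiple of $L$ with $h^s\le\rho_T(k,m)$. Divide $\mathcal S$ into \emph{boxes}, each consisting of one value of the lags and one grid cube of side $h$. Put $n_0=\lfloor T/\{2(r+1)(J+1)B_0\}\rfloor$ and proceed as follows.

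\begin{enumerate}
\item If $\rho^{(1)}\le\rho^{(2)}$, use Test 1 below with $n=n_0$. Otherwise use Test 2 with $n=\min\{n_0,\lfloor m/(2r+2)\rfloor\}$.

\item Form consecutive blocks of $2n(r+1)$ dates. Assign $B=\lfloor T/\{2n(r+1)(J+1)\}\rfloor\ge B_0$ blocks to each category $j$. Call every $(r+1)$th date of a block \emph{active}. Let $E_1$ be the first $n$ active dates of the block and $E_2$ the last $n$. Set $\sigma_t=0$ wherever it is not defined below.

\item \emph{Test 1.} In each block, draw independent fair signs $\sigma_b$, one for each box $b$. Set $\sigma_t=\sigma_b$ when $S_t\in b$. Let $Z_t$ be the first $k$ coordinates of $X_t$. Let $I_{ut}$ indicate that $Z_u$ and $Z_t$ lie in the same grid cube of side $h$, with $I_{ut}=1$ if $k=0$. Put
\[
G=\sum_{u\in E_1}\sum_{t\in E_2}R_uR_tI_{ut},\qquad \tau=nh^{k/2}.
\]

\item \emph{Test 2.} Let $\lambda=\lambda_0(1+nh^d)^{1/2}$. In each block, start one counter at zero for each box. At each $u\in E_1$, add $Y_u^j-\tilde q_u$ to the counter of the box containing $S_u$, unless that counter already exceeds $\lambda-1$ in absolute value. Here $\tilde q_u$ is $q_u(j|\Omega_u)$ with the responses before the block replaced by $0$. For $t\in E_2$, let $\sigma_t$ be the counter of the box containing $S_t$, divided by $\lambda$. Put
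\[
G=\sum_{t\in E_2}R_t,\qquad \tau=\sqrt n .
\]

\item Reject if, for some $j$, the sum of the $B$ statistics $G$ exceeds $C_1\tau\sqrt B$.
\end{enumerate}
Neither test uses the distribution of the covariates.

\section{Asymptotic properties of residual tests}

We state the assumptions and the theorem first and discuss the rate afterwards. Let $\kappa\in(0,1/4]$ be fixed.

\head{Assumption 1} Covariates.
(a) The distribution of $X_t$ given $(X_u,Y_u)_{u<t}$ does not depend on the responses, and is the same under the null and the alternatives.
(b) Given $(X_u)_{u\ne t}$, $X_t$ has a density on $[0,1]^d$ with values in $[\kappa,1/\kappa]$.

\head{Assumption 2} Null model. We have $q_t\ge2\kappa$. If $\omega$ and $\omega'$ agree to depth $i$, then $|q_t(j|\omega)-q_t(j|\omega')|\le\gamma_i:=\kappa^{-1}(1-\kappa)^i$.

\medskip
For a suitable $\kappa$, Assumption 1(b) holds for Markov chains, homogeneous or not, whose initial and transition densities are bounded above and below. It also holds for mixtures of such chains with common bounds, so it does not imply ergodicity. Assumption 2 holds for probit and logit models with index (\ref{eq:index}) when the roots of $1-\alpha(z)$ lie outside the unit circle.

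The alternatives, with distributions denoted by $P_\Delta$, are
\[
P(Y_t=j\,|\,\Omega_t)=p_t(j|\Omega_t)=q_t(j|\Omega_t)+\Delta_j(S_t).
\]
Integrals and $L^p$ norms on $\mathcal S$ refer to the uniform probability measure. For $s,M>0$, let $C^s(M)$ consist of the functions on $[0,1]^d$ whose derivatives up to order $s_0=\lceil s\rceil-1$ are bounded by $M$, and whose derivatives of order $s_0$ are H\"older with exponent $s-s_0$ and constant $M$. Let $\mathcal H(\rho)$ be the set of $\Delta$ such that
\[
\sum_j\Delta_j=0,\quad p_t\ge\kappa,\quad \Delta_j(y,\cdot)\in C^s(M)\ \text{ for all } j \text{ and } y\in\mathcal J^r,\quad \max_j\|\Delta_j\|_1\ge\rho .
\]

\begin{theorem}\label{th:main}
Suppose Assumptions 1 and 2 hold, and let $\alpha\in(0,1)$. There are positive constants $c_\alpha$, $C_\alpha$ and $T_0$, depending only on $\alpha,s,M,d,J,r,\kappa$, such that the following hold for all $T\ge T_0$, $0\le k\le d$ and $r\le m\le T$.

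a) For every test in $\mathcal T(k,m)$ there is $\Delta\in\mathcal H(c_\alpha\rho_T(k,m))$ with
\[
P_\Delta(\text{reject})\le P_0(\text{reject})+\alpha .
\]
The scheme and the test may depend on the distribution of the covariates.

b) With tuning constants that depend only on $\alpha,s,M,d,J,r,\kappa$, the test of Section 2 belongs to $\mathcal T(k,m)$. It has size at most $\alpha$, and power at least $1-\alpha$ against every $\Delta\in\mathcal H(C_\alpha\rho_T(k,m))$.
\end{theorem}

Part a) holds separately for each model and each covariate process allowed by the assumptions. Comparing exponents in (\ref{eq:rate}) gives the following consequences.

\begin{cor}\label{cor:rates}
Under the conditions of Theorem \ref{th:main}:

a) if $m\le\sqrt T$, the optimal rate in $\mathcal T(k,m)$ is $T^{-2s/\{4s+k+2(d-k)\}}$;

b) the optimal rate among all tests is $T^{-2s/(4s+d)}$;

c) if $k<d$, the rate in b) is attainable in $\mathcal T(k,m_T)$ if and only if $\liminf m_T/T>0$ and $s\ge d/4$.
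\end{cor}

To detect a discrepancy $\rho$ with short memory residuals, the sample must therefore be larger by a factor of order $\rho^{-(d-k)/(2s)}$ than with the raw data. On the other hand, even for $k=0$ there are iid uniform residuals that reveal every smooth alternative in our class.

The rate has the following interpretation. A hard alternative has deviations $\pm h^s$ on $h^{-d}$ cubes. By (\ref{eq:pivot}), a residual cannot report which cube $X_t$ fell in. The test therefore sees an average of $h^{-(d-k)}$ deviations of unknown signs, and their cancellation gives $\rho^{(1)}$. A residual with memory can estimate the signs and align them, which gives $\rho^{(2)}$. The two branches of $\rho^{(2)}$ correspond to windows that visit a typical cube many times and less than once. For $s<d/4$, even the whole sample leaves most cubes unvisited.

The lower bound treats the parameter as given. The next proposition shows that the upper bound survives estimation in models of finite order.

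\begin{prop}\label{prop:est}
Suppose Assumption 1 holds and $r\le m\le T$. Let $q_\theta(j|S_t)\ge2\kappa$, $\theta\in\Theta$, be uniformly Lipschitz in $\theta$ and belong to $C^s(M/2)$ as functions of $X_t$. Let $\hat\theta\in\Theta$ be computed from the first half of the sample, with $\sqrt T(\hat\theta-\theta)$ tight under $q_\theta$, uniformly in $\theta$. Apply the test of Section 2 to the second half, with $q=q_{\hat\theta}$. For suitable tuning constants, a suitable $C$ and large $T$, its size over $\Theta$ is at most $\alpha$. Its power is at least $1-\alpha$ against all conditional probabilities $p(j|S_t)\ge\kappa$ that belong to $C^s(M/2)$ and satisfy
\[
\inf_\theta\max_j\|p(j|\cdot)-q_\theta(j|\cdot)\|_1\ge C\rho_T(k,m).
\]
\end{prop}

\section{The effect of the added noise}

Consider first a static binary model with one regressor, such as a probit with nonzero slope.

\begin{prop}\label{prop:pit}
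Let $J=d=1$ and let the $X_t$ be exogenous and iid uniform. Let $q_t(0|\Omega_t)=F(X_t)\in[2\kappa,1-2\kappa]$, where $F$ is infinitely differentiable and $F'$ has no zeros on $[0,1]$. For each $\alpha\in(0,1)$ there is $c>0$ such that, for large $T$, every test based only on the randomized PITs $U_1,\ldots,U_T$ has power at most its size plus $\alpha$ against some $\Delta\in\mathcal H(cT^{-2s/(4s+5)})$.
\end{prop}

In this model the raw data allow the rate $T^{-2s/(4s+1)}$. The best short memory residuals, used alone, give $T^{-2s/(4s+2)}$. The usual randomized PIT gives at best $T^{-2s/(4s+5)}$. Reflection thus recovers much of the loss, although the reflected PIT still contains noise. The remaining loss comes from (\ref{eq:pivot}), and it occurs without noise as well.

\begin{cor}\label{cor:cont}
Suppose Assumption 1 holds, and let $Y_t$ be real valued with a continuous null conditional cdf and PIT $U_t$. Let $V_t$ be any function of $U_t$, $X_1,\ldots,X_t$ and $\zeta$ whose null distribution given $(\Omega_t,\zeta)$ does not depend on $\Omega_t$. Then Theorem \ref{th:main}a) holds with rate $\rho^{(1)}$ for tests based on $\zeta$ and $(V_t,Z_t)_{t\le T}$. The alternatives are those under which $U_t$ has conditional density $1+2\Delta(X_t)\,\mathrm{sign}(u-1/2)$, with $\Delta\in C^s(M)$.
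\end{cor}

Finally we turn to $T^{-1/2}$ alternatives in a static model $q(y|x)>0$ with exogenous iid covariates. A \emph{direction} is a bounded function $g(y,x)$ with $\sum_yq(y|x)g(y,x)=0$ and $E_0g^2=1$. In the model $q(1+\delta g/\sqrt T)$, the data have Fisher information $1$ for $\delta$ at $\delta=0$. Let $\mathrm{eff}(g)$ be the corresponding information in $(\zeta,V_1,\ldots,V_T)$.

\begin{prop}\label{prop:eff}
In this static model, for every $T$, every residual scheme of any memory, and all directions $g_1,g_2,\ldots$ that are orthonormal under $H_0$,
\[
\sum_i\mathrm{eff}(g_i)\le J .
\]
The randomized PIT gives equality for every complete orthonormal system of directions.
\end{prop}

With a binary response, the efficiencies in ten orthogonal directions therefore average at most $1/10$. Changing the residual can redistribute efficiency, but cannot raise the total above that of the randomized PIT. Janssen (2000) shows that a single test has appreciable power in only a few directions. Here the bound applies even if the test is chosen separately for each direction. It is a dynamic counterpart of the trace bounds of Acharya, Canonne and Tyagi (2020).

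\section{Conclusion}

Under Assumptions 1 and 2 we have determined the rate at which residual checks can detect smooth misspecification of a dynamic discrete choice model. Making the residual independent of the information set has a polynomial cost when its memory is short and some covariates are hidden from the test. No choice of transformation avoids this cost. The classical rate requires either a test that uses all the covariates, or $s\ge d/4$ and a residual whose memory is of the order of the sample size. Our tests are designed to attain rates and use the value of $s$. We have not studied adaptation to $s$, finite sample tuning, or feedback from responses to covariates.

\section*{Appendix}

In the proof of Theorem \ref{th:main}, $c$ and $C$ denote positive constants that depend only on $s,M,d,J,r,\kappa$. By Assumption 1(a), we may generate the whole covariate path $X$ first and the responses afterwards. Conditioning on $X$ therefore leaves the conditional response probabilities unchanged.

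\head{Proof of Theorem \ref{th:main}a).}
We condition on the seed; all bounds are uniform in its value. We may assume that $A_t$ has $k$ orthonormal rows, since $Z_t$ is always a function of such a projection. Let $\ell$ be the larger of $m$ and the least integer $i$ with $\gamma_i\le T^{-2}$. For large $T$, either $\ell=m$ or $m<\ell\le\sqrt T$. In both cases $\rho_T(k,\ell)=\rho_T(k,m)$.

\step{Step 1: the alternatives.}
In this proof $1/h$ is a multiple of $4$, to be chosen. Let $I_i$ be the grid cubes of side $h$ in $[1/4,3/4]^d$. Take a nonzero smooth $\varphi$, with $0\le\varphi\le1$, supported in the open unit cube. Let $\varphi_i$ be its rescaled copy on $I_i$. For signs $\xi_i$ put
\[
\Delta_1=-\Delta_0=\varepsilon\sum_i\xi_i\varphi_i(x),\qquad \varepsilon=c_0h^s,
\]
and $\Delta_j=0$ for $j\ge2$. If $c_0\le\kappa$ is a small constant, these alternatives lie in $\mathcal H(ch^s)$. Let $\bar P$ be their mixture over independent fair signs.

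Put $e(y)=1\{y=1\}-1\{y=0\}$. Each factor of the likelihood involves at most one sign. The signs are therefore independent given the data before $t$, with means
\begin{equation}\label{eq:post}
\mu_i=\tanh\sum_{u<t}\operatorname{artanh}\frac{\varepsilon\varphi_i(X_u)e(Y_u)}{q_u(Y_u|\Omega_u)} .
\end{equation}
The arguments of artanh are at most $\varepsilon/(2\kappa)\le1/2$ in absolute value. So one response changes only the mean belonging to its own cube, and changes it by at most $C\varepsilon$.

\step{Step 2: what the projections reveal.}
Fix $t$. Write $Z=(Z_1,\ldots,Z_T)$ and $f_i=P(X_t\in I_i\,|\,X_{<t},Z)$. Call the dates $u\ge1$ with $t-\ell\le u<t$ the \emph{window}. Let $n_i$ count the visits of the covariates to $I_i$ before $t$, and let $w_i$ count those in the window. We claim that
\begin{align}
E\sum_if_i^2n_i&\le CTh^{2d-k},\label{eq:g1}\\
E\Big(\sum_if_i\sqrt{w_i}\Big)^2&\le C\big\{Th^{2d-k}+\min(\ell h^d,\ell^2h^{2d})\big\}.\label{eq:g2}
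\end{align}

Given $X_{<t}$ and $Z_{>t}$, the density of $X_t$ lies in $[\kappa,1/\kappa]$. Conditioning on $Z_t$ restricts it to a slice of $[0,1]^d$ of dimension $d-k$. If the slice meets $I_i$, it contains a $(d-k)$-dimensional ball of radius $1/4$, while its part in $I_i$ has volume at most $Ch^{d-k}$. Hence
\[
f_i\le Ch^{d-k}1\{Z_t\in A_tI_i\}.
\]
Together with $E(f_i|X_{<t})\le Ch^d$, this proves (\ref{eq:g1}).

Since $\sum_i f_i\le1$, the left side of (\ref{eq:g2}) is at most $E\sum_i f_iw_i\le C\ell h^d$. Since $\sqrt{w_i}\le w_i$, it is also at most $E(\sum_uf_{(u)})^2$, where $u$ runs over the window and
\[
f_{(u)}=\sum_if_i1\{X_u\in I_i\}\le Ch^{d-k}1\{|A_t(X_u-X_t)|\le\sqrt d\,h\}.
\]
Given all covariates other than $X_u$, the last event has probability at most $Ch^k$. Thus $Ef_{(u)}f_{(u')}\le Ch^{2d}$ for $u\ne u'$. The terms with $u=u'$ are covered by (\ref{eq:g1}). This proves (\ref{eq:g2}).

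\step{Step 3: the chain rule.}
By (\ref{eq:pivot}), $K_t(\cdot|y,\omega)$ has a density $K_t'(v|y,\omega)\le1/(2\kappa)$ with respect to $\nu_t$. Put $\psi(v;\omega)=K_t'(v|1,\omega)-K_t'(v|0,\omega)$ and let $\mathcal G_t$ be generated by $(Z,X_{<t},Y_{<t},V_{<t})$.

Under $\bar P$, the vector $(\xi,Y_{<t},V_{<t})$ is independent of $X_{\ge t}$ given $X_{<t}$. Hence, given $\mathcal G_t$, $X_t$ is independent of $\xi$ and has the distribution used in Step 2. The conditional $\nu_t$-density of $V_t$ is then
\[
1+\varepsilon\sum_i\mu_ia_i(v),\qquad a_i(v)=\bar E\{\varphi_i(X_t)\psi(v;\Omega_t)\,|\,\mathcal G_t\},\qquad |a_i|\le Cf_i .
\]
Under $P_0$ this density is $1$, and $Z$ has the same distribution under both measures. Let $\mathrm{KL}$ be the Kullback--Leibler divergence of the distribution of $(Z,V_1,\ldots,V_T)$ under $\bar P$ from that under $P_0$. The chain rule, convexity, and the bound of this divergence by the chi-square divergence give
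\begin{equation}\label{eq:chain}
\mathrm{KL}\le\varepsilon^2\sum_{t=1}^T\bar E\Big\|\sum_i\mu_ia_i\Big\|^2 ,
\end{equation}
where the norm is that of $L^2(\nu_t)$, and $\mu_i$ and $a_i$ depend on $t$.

\step{Step 4: separating the window from the older responses.}
Fix $t$ and condition on $X$, so that $f_i,n_i,w_i$ are constants. For $u$ in the window or $u=t$, let $\tilde\Omega_u$ be $\Omega_u$ with the responses before the window replaced by $0$. Define $\tilde a_i$ by using $\tilde\Omega_t$ in $a_i$. Define $\tilde\mu_i$ by using $\tilde\Omega_u$ in the terms of (\ref{eq:post}) that belong to the window.

By (\ref{eq:memory}), this replacement changes $K_t$ by at most $T\gamma_\ell\le1/T$ in total variation. The densities are bounded, so $\|a_i-\tilde a_i\|\le Cf_iT^{-1/2}$. By (\ref{eq:post}) and Assumption 2,
\[
\sum_i|\mu_i-\tilde\mu_i|\le C\varepsilon\sum_{l\ge0}\gamma_l\le C\varepsilon,
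\]
and $\mu_i=\tilde\mu_i$ if $n_i=0$. Therefore
\begin{equation}\label{eq:trunc}
\Big\|\sum_i\mu_ia_i-\sum_i\tilde\mu_i\tilde a_i\Big\|^2\le\frac CT+C\varepsilon^2\sum_if_i^2n_i .
\end{equation}

Let $\tilde P$ be the distribution of $(\xi,Y_{<t})$ in which the responses in the window are generated from $\tilde\Omega_u$. Then $d\bar P/d\tilde P\le\prod_l(1+\gamma_l/\kappa)\le C$. Under $\tilde P$ the posterior means of the signs are the $\tilde\mu_i$. Moreover, the window and the older responses are independent given $\xi$.

We may therefore reveal the window first, and the older responses afterwards, each in chronological order. The posterior means form a martingale. As in Step 1, each response changes only the coordinate of its own cube, by at most $C\varepsilon$. Let $\mu_i^W$ be the means once the window has been revealed. Then $\tilde E(\mu_i^W)^2\le C\varepsilon^2w_i$. At that point the functions $\tilde a_i$ are already known. Orthogonality of the later martingale increments and Minkowski's inequality give
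\begin{align*}
\tilde E\Big\|\sum_i\tilde\mu_i\tilde a_i\Big\|^2
&\le\tilde E\Big\|\sum_i\mu_i^W\tilde a_i\Big\|^2+C\varepsilon^2\sum_if_i^2n_i\\
&\le C\varepsilon^2\Big\{\Big(\sum_if_i\sqrt{w_i}\Big)^2+\sum_if_i^2n_i\Big\}.
\end{align*}
The same bound holds under $\bar P$ with a larger constant.

\step{Step 5: conclusion.}
Combining the last bound with (\ref{eq:g1})--(\ref{eq:trunc}), we obtain
\[
\mathrm{KL}\le C\big\{h^{2s}+T^2h^{4s+2d-k}+\min(T\ell h^{4s+d},\,T\ell^2h^{4s+2d})\big\}.
\]
For $c_1\in(0,1)$, let $1/h$ be the least multiple of $4$ with $h^s\le c_1\rho_T(k,\ell)$. Then $\mathrm{KL}\le Cc_1^2$ by (\ref{eq:rate}). For small $c_1$, Pinsker's inequality and averaging over the seed give $\bar P(\text{reject})\le P_0(\text{reject})+\alpha$. The same inequality then holds for at least one choice of signs. \qedbox

\medskip
Part b) needs two lemmas. We now use the mesh $h$ and the boxes of Section 2. We fix $j$ and write $\Delta=\Delta_j$ and $\Delta_t=\Delta(S_t)$. The first lemma is in the spirit of the approximation lemmas for chi-square tests in Ingster (1993) and Arias-Castro, Pelletier and Saligrama (2018).

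\begin{lemma}\label{lem:env}
Suppose $\|\Delta\|_1\ge L^{s+1}h^s$. Group the boxes into large boxes of side $Lh$, each containing $L^d$ boxes. On each large box let $v\le2$ be the average of $|\Delta|$ over it, plus $\|\Delta\|_1$. Then $|\Delta|\le Cv$, and the oscillation of $\Delta$ on each box is at most $Cv/L$. Also $\int\Psi(v)\le\int\Psi(2|\Delta|)$ for every convex $\Psi$.
\end{lemma}

\noindent\textbf{Proof.}
On a large box, $\Delta$ differs from a Taylor polynomial $Q$ by at most $C(Lh)^s\le Cv/L$. Norms on polynomials of bounded degree are equivalent. Hence $\sup|Q|+Lh\sup|\nabla Q|$ is at most $C$ times the average of $|Q|$, and so at most $Cv$. This gives the first two claims. The third is Jensen's inequality. \qedbox

\begin{lemma}\label{lem:dep}
Fix a block and condition on the data, residuals and signs that precede it.

(i) Given the seed and all data and residuals up to the previous active date, the state at an active date has a density on $\mathcal S$ with values in $[c,C]$.

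(ii) For $u\in E_1$, let $\eta_u$ be a function of the seed and of the data and residuals up to $u$. Suppose $|\eta_u|\le2$ and $E(\eta_u|\zeta,\Omega_u,V_{<u})=0$. Let $g$ be a bounded random function on $\mathcal S$ determined by the seed and $(S_t)_{t\in E_2}$. Then
\[
E\Big(\sum_{u\in E_1}\eta_ug(S_u)\Big)^2\le C\,E\sum_{u\in E_1}g(S_u)^2 .
\]
\end{lemma}

\noindent\textbf{Proof.}
Each value of the $r$ new lags has conditional probability at least $\kappa^r$. The new covariate has conditional density in $[\kappa,1/\kappa]$. This proves (i).

For (ii), let $\tilde P$ generate the responses after the last date of $E_1$ as if all responses up to that date were $0$. The first $r$ likelihood factors change by ratios in $[\kappa,1/\kappa]$. The later ones change by ratios between $(1+\gamma_i/\kappa)^{-1}$ and $1+\gamma_i/\kappa$. Thus $c\le dP/d\tilde P\le C$ for the variables involved. Under $\tilde P$, given $X$ and the seed, $g$ is independent of the responses and residuals up to the end of $E_1$. Given $X$, the seed and $g$, the terms $\eta_ug(S_u)$ are thus martingale differences. The inequality holds under $\tilde P$ with constant $4$, and hence under $P$. \qedbox

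\head{Proof of Theorem \ref{th:main}b).}
For fixed $\sigma_t$, the kernel of the reflected PIT is Lipschitz in $q_t$ with constant $1/(2\kappa)$. In Test 1, $\sigma_t$ uses $r$ past responses. In Test 2 it uses only responses in the current block, whose length is at most $m$. So the test is in $\mathcal T(k,m)$ for large $T$.

All moments of a block statistic $G$ are taken conditionally on what precedes its block. Under $H_0$ we have $EG=0$ and $EG^2\le C\tau^2$. By Chebyshev's inequality the size is at most $\alpha$ if $C_1$ is large.

Write $\rho=\rho_T(k,m)$, so that $2^{-s}\rho\le h^s\le\rho$ for large $T$. Suppose $\|\Delta\|_1\ge\Lambda\rho$, where $\Lambda\ge L^{s+1}$. We show below that $\lambda_0$ and $L$ can be fixed with the following property. For each $B_0$ and all sufficiently large $\Lambda$ and $T$, there is a nonrandom $\Gamma$ such that
\begin{equation}\label{eq:goal}
EG\ge c\Gamma,\qquad EG^2\le C(\Gamma^2+\tau^2),\qquad B\Gamma^2/\tau^2\ge c\Lambda^2/B_0^2 .
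\end{equation}
Chebyshev's inequality for martingales then shows that the sum of the $B$ statistics exceeds $cB\Gamma/2$, except with probability at most $C/B_0+C\tau^2/(B\Gamma^2)$. Choose $B_0$ large and then $\Lambda=C_\alpha$ large. This probability is then at most $\alpha$, and $cB\Gamma/2>C_1\tau\sqrt B$, as required.

It remains to prove (\ref{eq:goal}). Put
\[
\bar n=nh^d,\qquad \eta_t=R_t-\sigma_t\Delta_t,\qquad W_{ib}=\sum_{t\in E_i}\Delta_t1\{S_t\in b\},\quad i=1,2,
\]
and let $v_b$ be the value of $v$ on the box $b$. By (\ref{eq:mean}), the $\eta_t$ are martingale differences. Lemmas \ref{lem:env} and \ref{lem:dep}(i) give
\begin{equation}\label{eq:W}
EW_{ib}^2\le C(\bar n+\bar n^2)v_b^2 .
\end{equation}
For $i=2$ this also holds given everything up to the end of $E_1$.

\step{Test 1.}
Take $\Gamma=n^2h^d\|\Delta\|_2^2$. Note that $\int v^4\le4\int v^2\le16\|\Delta\|_2^2$ and $nh^d\le nh^k\le\tau$. Write $G=G_1+G_2+G_3$, where
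\[
G_1=\sum\sigma_u\Delta_u\sigma_t\Delta_tI_{ut},\qquad
G_2=\sum\eta_u\sigma_t\Delta_tI_{ut},\qquad
G_3=\sum R_u\eta_tI_{ut},
\]
with sums over $u\in E_1$ and $t\in E_2$.

The signs are independent of the data. Averaging $G_1$ over them leaves only the pairs with $S_u$ and $S_t$ in the same box. For such pairs, $\Delta_u\Delta_t\ge\Delta_u^2-Cv(S_u)^2/L$. By Lemma \ref{lem:dep}(i),
\[
EG_1\ge(c-C/L)\Gamma .
\]
Let $I_{bb'}$ indicate that two boxes project onto the same grid cube of $[0,1]^k$. Averaging over the signs again,
\[
EG_1^2\le E\Big(\sum_bW_{1b}W_{2b}\Big)^2+2\sum_{b,b'}I_{bb'}\,EW_{1b}^2W_{2b'}^2 .
\]
Expand the first square as a sum over two pairs of dates. The terms with four, three and two distinct dates contribute at most
\[
Cn^4h^{2d}\Big(\int v^2\Big)^2,\qquad Cn^3h^{2d}\int v^4,\qquad Cn^2h^d\int v^4,
\]
respectively. These are at most $C\Gamma^2$, $C\tau\Gamma$ and $C\tau^2$. There are at most $Ch^{k-2d}$ pairs with $I_{bb'}=1$. By (\ref{eq:W}), the second sum is thus at most
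\[
C\bar n^2h^{k-2d}+C\bar n^4\Big(\sum_bv_b^2\Big)^2\le C(\tau^2+\Gamma^2).
\]

Next, (\ref{eq:W}) gives $\sum_bEW_{ib}^2\le C(n+\Gamma)$. Apply Lemma \ref{lem:dep}(ii) with $g(S_u)=\sum_t\sigma_t\Delta_tI_{ut}$ and average over the signs. Each grid cube contains $Z_u$ with probability at most $Ch^k$, so
\[
EG_2^2\le Cnh^k(n+\Gamma)\le C(\tau^2+\tau\Gamma).
\]
The term $G_3$ is a martingale in $t$, so $EG_3=0$. With $Q$ running over the grid cubes of $[0,1]^k$,
\[
EG_3^2\le Cnh^k\sum_QE\Big(\sum_{u\in E_1}R_u1\{Z_u\in Q\}\Big)^2\le Cnh^k\Big(n+\sum_bEW_{1b}^2\Big)\le C(\tau^2+\tau\Gamma).
\]
Here we split $R_u=\eta_u+\sigma_u\Delta_u$. Finally, since $\rho=\rho^{(1)}$,
\[
\Gamma/\tau\ge nh^{d-k/2}\Lambda^2\rho^2\ge c\Lambda^2/B_0 .
\]
For large $L$ and then large $\Lambda$, these bounds give (\ref{eq:goal}).

\step{Test 2.}
Put $a=\bar n/\lambda$ and $\Psi(x)=ax^2/(1+ax)$ for $x\ge0$. The function $\Psi$ is increasing and convex, with $\Psi(0)=0$ and $\Psi(2x)\le4\Psi(x)$. It lies between $\min(ax^2,x)/2$ and $\min(ax^2,x)$. Take $\Gamma=n\int\Psi(|\Delta|)$ and let $\delta_b=\sup_b|\Delta|\le Cv_b$. By Lemma \ref{lem:env},
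\begin{equation}\label{eq:Psi}
\bar n\sum_b\Psi(\delta_b)\ge c\Gamma,\qquad \bar n\sum_b\Psi(v_b)\le C\Gamma .
\end{equation}

Let $\chi_u$ indicate that an addition to a counter is made at $u\in E_1$. The final counter of box $b$ is $D_b+D_b'+D_b''$. These are the sums, over $u\in E_1$ with $S_u\in b$, of
\[
\chi_u\Delta_u,\qquad \chi_u\{Y_u^j-p_u(j|\Omega_u)\},\qquad \chi_u\{q_u(j|\Omega_u)-\tilde q_u\},
\]
respectively. The counter is at most $\lambda$ in absolute value, $E(D_b')^2\le C\bar n$, and $\sum_u|q_u(j|\Omega_u)-\tilde q_u|\le C$. Also $|D_b|$ is at most $\delta_b$ times the number of visits to $b$. Hence
\begin{equation}\label{eq:D}
ED_b^2\le C\min\{(\bar n+\bar n^2)\delta_b^2,\lambda^2\},\qquad E|D_b|\le C\min(\bar n\delta_b,\lambda).
\end{equation}

Call $b$ \emph{good} if $|\Delta|\ge\delta_b/2>0$ throughout $b$. On a good box $\Delta$ has constant sign. On any other box, $\delta_b\le Cv_b/L$ by Lemma \ref{lem:env}. We claim that good boxes satisfy
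\begin{equation}\label{eq:Dlow}
E|D_b|\ge c\min(\bar n\delta_b,\lambda).
\end{equation}
Suppose the counter never exceeds $\lambda-1$ in absolute value with probability at least $1/2$. Then the expected number of additions is at least $c\bar n$ by Lemma \ref{lem:dep}(i), and (\ref{eq:Dlow}) follows. Otherwise
\[
E|D_b|\ge(\lambda-1)/2-C\sqrt{\bar n}-C\ge\lambda/4,
\]
provided $\lambda_0$ is a large enough constant. We fix such a $\lambda_0$.

Write $G=G_1+G_2+G_3$, where now
\[
G_1=\lambda^{-1}\sum_bD_bW_{2b},\qquad G_2=\lambda^{-1}\sum_b(D_b'+D_b'')W_{2b},\qquad G_3=\sum_{t\in E_2}\eta_t .
\]
Clearly $EG_3=0$ and $EG_3^2\le4n$.

Given everything up to the end of $E_1$, the mean of $W_{2b}$ is at most $C\bar n\delta_b$ in absolute value. On a good box it has the sign of $\Delta$ and absolute value at least $c\bar n\delta_b$. By (\ref{eq:Psi})--(\ref{eq:Dlow}) and convexity, for large $L$,
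\[
EG_1\ge c\bar n\sum_b\Psi(\delta_b)-C\bar n\sum_{b\text{ not good}}\Psi(\delta_b)\ge(c-C/L)\Gamma .
\]
The same conditioning gives
\[
EG_1^2\le Ca^2E\Big(\sum_b|D_b|\delta_b\Big)^2+C\bar n\lambda^{-2}\sum_bED_b^2 .
\]
The last term is at most $Cn$ by (\ref{eq:D}). If $\bar n\ge1$, the first term is at most $C\Gamma^2$ by (\ref{eq:D}), Minkowski's inequality and (\ref{eq:Psi}). If $\bar n<1$, then $a<1$ and $\Gamma\ge cna\int v^2$. In that case $\sum_b|D_b|\delta_b\le C\sum_{u\in E_1}v(S_u)^2$, which has second moment at most $C(n\int v^2)^2+Cn$. In both cases $EG_1^2\le C(\Gamma^2+n)$.

For $G_2$, let $g=W_{2b}$ on the box $b$. Apply Lemma \ref{lem:dep}(ii) to the terms with $D_b'$, and the Cauchy--Schwarz inequality to those with $D_b''$. With (\ref{eq:W}) this gives
\[
EG_2^2\le C\lambda^{-2}E\sum_{u\in E_1}g(S_u)^2\le C\lambda^{-2}\bar n(\bar n+\bar n^2)\sum_bv_b^2\le C\bar n^2\sum_bv_b^2 .
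\]
If $av_b\le1$, then $v_b^2\le2\Psi(v_b)/a$. If $av_b>1$, then $v_b\le2\Psi(v_b)$. Each value of $v$ occurs on at least $L^d$ boxes, so $\sum v_b^2\le L^{-d}(\sum v_b)^2$ for sums over the boxes of the second kind. By (\ref{eq:Psi}),
\[
EG_2^2\le C(\lambda\Gamma+L^{-d}\Gamma^2).
\]

Finally we bound $\Gamma$ from below. We have $n\ge cm/B_0$ and $a^2\ge c\min(\bar n,\bar n^2)$. Since $\rho=\rho^{(2)}$, this implies $T\rho^4a^2\ge c/B_0^2$. Since $\rho\le\rho^{(1)}\le T^{-s/(2s+d)}$, we also have $T\rho^2h^d\le1$, and so $a^2\rho^2\le\bar n\rho^2\le1$. Jensen's inequality and convexity give $\Gamma\ge n\Psi(\Lambda\rho)\ge\Lambda na\rho^2/2$. Using $n/\lambda=a/h^d$ and $Bn\ge cT$, we obtain
\[
\frac\Gamma\lambda\ge\frac{\Lambda a^2\rho^2}{2h^d}\ge\frac{\Lambda T\rho^4a^2}{2}\ge\frac{c\Lambda}{B_0^2},
\qquad
\frac{B\Gamma^2}{n}\ge c\Lambda^2T\rho^4a^2\ge\frac{c\Lambda^2}{B_0^2}.
\]
For large $L$ and then large $\Lambda$, $(EG_2^2)^{1/2}$ is less than half the lower bound on $EG_1$. This proves (\ref{eq:goal}). \qedbox

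\head{Proof of Corollary \ref{cor:rates}.}
If $m\le\sqrt T$, then $\rho^{(2)}\ge T^{-2s/(4s+2d)}\ge\rho^{(1)}$, which gives a). We always have $\rho^{(2)}\ge T^{-2s/(4s+d)}$, and $\mathcal T(d,m)$ contains every test, which gives b). If $k<d$, then $\rho^{(1)}$ is of larger order than $T^{-2s/(4s+d)}$. The first term of $\rho^{(2)}$ is of that order if and only if $\liminf m_T/T>0$. The second term is then of at most that order if and only if $3/(4s+2d)\ge2/(4s+d)$, that is, $s\ge d/4$. \qedbox

\head{Proof of Proposition \ref{prop:est}.}
The proof of Theorem \ref{th:main}b) uses only bounds that hold conditionally on the past. It therefore applies given the first half of the sample, and halving the sample changes the rate only by a constant. Under the alternative, $p-q_{\hat\theta}\in\mathcal H(C\rho_T(k,m))$ for every value of $\hat\theta$. This gives the power bound.

Under $q_\theta$, choose $K$ so that $|\hat\theta-\theta|\le K/\sqrt T$ with probability at least $1-\alpha/2$. On this event, consider the likelihood ratio of $q_\theta$ to $q_{\hat\theta}$ for the second half. By successive conditioning, its second moment under $q_{\hat\theta}$ is at most $(1+C'K^2/T)^T\le e^{C'K^2}$ for a constant $C'$. By the Cauchy--Schwarz inequality, a test of size $\alpha'$ under $q_{\hat\theta}$ rejects under $q_\theta$ with probability at most $(\alpha'e^{C'K^2})^{1/2}$. Apply Theorem \ref{th:main}b) with $\alpha'=\alpha^2e^{-C'K^2}/4$. \qedbox

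\head{Proof of Proposition \ref{prop:pit}.}
We may assume that $F$ is increasing; constants may now depend on $F$. Take a nonzero smooth $\varphi$ supported in $(0,1)$ with $\int\varphi=0$. Let $\varphi_i$ be its copies on the $1/h$ grid intervals. Put
\[
g=c_0h^{s+1}\sum_i\xi_i\varphi_i/F',\qquad \Delta_1=-\Delta_0=F(1-F)g' .
\]
For small $c_0$ this alternative lies in $\mathcal H(ch^s)$. The $U_t$ are iid with density
\[
1+\int_0^1\Delta_1(x)\Big\{\frac{1\{F(x)<u\}}{F(x)(1-F(x))}-\frac1{F(x)}\Big\}dx=1+g(F^{-1}(u)),
\]
where the last term is zero outside the range of $F$. Here we used $\int(1-F)g'=\int F'g=0$.

The perturbation is a sum of disjoint bumps, each with integral zero and squared $L^2$ norm $\beta_i\le Ch^{2s+3}$. Let $\xi,\xi'$ be independent vectors of fair signs. The likelihood ratio of the mixture has second moment
\[
E\Big(1+\sum_i\xi_i\xi_i'\beta_i\Big)^T\le\prod_i\cosh(T\beta_i)\le\exp(CT^2h^{4s+5}).
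\]
If $h$ is a small multiple of $T^{-2/(4s+5)}$, the total variation distance between the mixture and the null is at most $\alpha$. \qedbox

\head{Proof of Corollary \ref{cor:cont}.}
Put $Y_t'=1\{U_t>1/2\}$. Its conditional success probability is $1/2$ under the null and $1/2+\Delta(X_t)$ under the alternative. Under both, given $X$ and all the $Y_t'$, the $U_t$ are independent and uniform on the corresponding half intervals. Thus $(V_t)$ is a residual scheme with memory $0$ for $(Y_t')$. Apply Theorem \ref{th:main}a) with $J=1$, $q_t=1/2$ and $r=m=0$. \qedbox

\head{Proof of Proposition \ref{prop:eff}.}
Work under $H_0$ and condition on the seed. The score of the residual series is $T^{-1/2}\sum_tD_t$, where $D_t=E\{g(Y_t,X_t)|V_1,\ldots,V_T\}$. By (\ref{eq:pivot}), $V_{>t}$ is independent of all data and residuals up to $t$. Hence $D_t=E\{g(Y_t,X_t)|V_{\le t}\}$. These are martingale differences, so the information is $T^{-1}\sum_tED_t^2$.

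Conditioning also on the data before $t$ can only increase $ED_t^2$. Given those data, let $K_v'(y,x)$ be the $\nu_t$-density of $K_t$ at $v$ when $(Y_t,X_t)=(y,x)$. By Bayes' formula, the conditional mean of $g$ given $V_t=v$ is $\langle g,K_v'\rangle$. The inner product is that of the null distribution of $(Y_t,X_t)$, and $\langle1,K_v'\rangle=1$. Bessel's inequality for $1,g_1,g_2,\ldots$ gives
\[
\int\sum_i\langle g_i,K_v'\rangle^2d\nu_t(v)\le E\sum_{y\in\mathcal J}\int q(y|X_t)K_v'(y,X_t)^2d\nu_t(v)-1\le J,
\]
because $qK_v'\le1$ by (\ref{eq:pivot}) and each density integrates to one. Averaging over the past, over $t$ and over the seed proves the bound.

For the randomized PIT, conditioning on the past changes nothing and $qK_v'\in\{0,1\}$. Also $K_v'-1$ has conditional mean zero given $X_t$, so it lies in the closed span of a complete system of directions. All the inequalities are then equalities. \qedbox

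\end{document}
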